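# The Restricted Isometry Property of Distributed MIMO Radar by One Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Petropulu established a restricted isometry property (RIP) for the block diagonal measurement matrix of a distributed MIMO radar. This paper gives a short, self-contained proof, in which a single triangular change of variables in a Gaussian integral controls every entry of the Gram matrix. As in their analysis, the waveforms are white Gaussian, the grid points are distinguishable in delay or Doppler, and the number of pulses is sufficiently large. For $N$ grid points, $M$ antenna pairs, sparsity $K$ and isometry constant $\delta\in(0,1)$, we show that $12(K/\delta)(K/\delta+1)\log(N\sqrt M)$ samples per pulse suffice. This is at most half of what the original argument requires. The original statement has $\delta^{-1}$ where its argument gives $\delta^{-2}$. We prove the statement as printed for $\delta\ge 1/3$, and show that it is false in general.

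**Index Terms**

Distributed MIMO radar, sparse sensing, restricted isometry property, Gaussian change of variables.

## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes a scene through many widely separated pairs of transmit and receive antennas. When the targets occupy few points of a location-speed grid, they can be estimated by block sparse recovery [1], [2]. Uniform guarantees for such recovery follow from the restricted isometry property (RIP) of the measurement matrix [3]. The main theorem of Li and Petropulu [1, Theorem 1] supplies this property for Gaussian waveforms.

The difficulty is that the columns of the matrix are built from overlapping windows of the same waveform, so their inner products are sums of dependent terms. The proof in [1] follows the Toeplitz analysis of Haupt, Bajwa, Raz and Nowak [4]. It combines chi-square tail bounds, a tail bound for products of independent Gaussian variables, a splitting of dependent sums into independent ones, and Gershgorin's theorem.

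Other methods are available for Toeplitz matrices. Rauhut [5] treats Rademacher sequences by decoupling and Khintchine's inequality. Sanandaji, Vincent and Wakin [6] treat Gaussian sequences through the eigenvalues of a covariance matrix. The shortest existing route known to us regards each inner product as a quadratic form and applies the Gaussian Hanson–Wright inequality [7], [8]. Written out, that route diagonalizes the form, bounds two of its norms, and estimates a product of moment generating functions. Chaining gives a better dependence on the sparsity for circulant matrices [9], by a much longer argument.

This paper makes two contributions. The first is a proof that needs no splitting, decoupling, diagonalization or quoted concentration inequality. Subtracting a multiple of one window from a later or identical window is a triangular linear map, whatever the overlap. Its determinant can be read off the diagonal, which gives one exact identity for all inner products. Markov's inequality then finishes the probabilistic argument.

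The identity has classical special cases. For different windows, it is the exponential martingale used in self-normalized inequalities [10], which Bercu and Touati [11] apply to Gaussian autoregressions together with a separate bound on the signal energy. For identical windows, it is the chi-square moment generating function. Here the two are used as a single formula, whose diagonal case supplies the energy bound that its other cases need. The final passage from Gram entries to the RIP is standard [4], [5].

The second contribution concerns the statement itself. The sample condition printed in [1] contains $\delta^{-1}$, while the proof given there leads to $\delta^{-2}$. Under the assumptions of Section III, we prove the $\delta^{-2}$ version for every $\delta\in(0,1)$, with better constants, and the printed version for $\delta\ge1/3$. The printed version cannot be proved in full, because it fails for small $\delta$ and can fail already at $\delta=1/4$.

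Section II recalls the RIP, and Section III fixes the model. Section IV and Appendix A contain the proof. Section V treats the printed condition, and Section VI concludes.

## II. BACKGROUND ON BLOCK SPARSITY

Divide a vector in $\mathbb C^{NM}$ into $M$ blocks of length $N$. Let $\mathcal A^K$ be the set of vectors with at most $K$ nonzero entries in each block, where $1\le K\le N$.

*Definition 1:* A matrix $\mathbf A$ satisfies the $\mathcal A$-RIP$(K,\delta)$ if
$$
(1-\delta)\|\mathbf s\|_2^2\le\|\mathbf A\mathbf s\|_2^2\le(1+\delta)\|\mathbf s\|_2^2,\qquad\forall\,\mathbf s\in\mathcal A^K. \tag{1}
$$

The theorem in [1] concerns the subset $\mathcal A_1^K\subset\mathcal A^K$ in which all blocks have equally many nonzero entries. This subset is dense in $\mathcal A^K$, since zero entries can be replaced by arbitrarily small ones. Requiring (1) on either set therefore gives the same property.

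## III. SIGNAL MODEL

We use the model of [1]. There are $M_t$ transmitters, $M_r$ receivers and $N$ grid points. Put
$$
M\triangleq M_tM_r,\qquad R\triangleq N\sqrt M .
$$
For the antenna pair $(ij)$, grid point $n$ has a deterministic delay $\tau_{ij}^n$ and Doppler frequency $f_{ij}^n$. Transmitter $i$ sends the waveform $w_i$ in $P$ pulses with repetition interval $T$. Each pulse is sampled $L$ times with spacing $T_s$. Define
$$
\mathbf x_{ij}^n\triangleq\sigma_0^{-1}\big[w_i(\tau_{ij}^n+kT_s)\big]_{k=0}^{L-1},\qquad
\mathbf D(f)\triangleq\big[e^{\mathrm j2\pi fTp}\big]_{p=0}^{P-1}.
$$
The normalized measurement matrix is $\bar{\boldsymbol\Psi}=\mathrm{diag}(\bar{\boldsymbol\Psi}_{11},\dots,\bar{\boldsymbol\Psi}_{M_tM_r})$, where the $n$-th column of $\bar{\boldsymbol\Psi}_{ij}$ is
$$
\frac1{\sqrt{LP}}\,\mathbf D(f_{ij}^n)\otimes\mathbf x_{ij}^n. \tag{2}
$$
The Doppler correlation is measured by
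$$
\beta(P)\triangleq\max_{(ij),\ f_{ij}^n\ne f_{ij}^l}\big|\mathbf D(f_{ij}^n)^H\mathbf D(f_{ij}^l)\big|,
$$
with an empty maximum equal to zero. Logarithms are natural. We make two assumptions.

**(A1)** The samples of each waveform at distinct times are independent real $\mathcal N(0,\sigma_0^2)$ variables.

**(A2)** If $K\ge2$, then for each antenna pair, distinct grid points differ in delay or in Doppler frequency.

Both are used in [1, Section IV-A]. Assumption (A2) is implicit in the list of cases there. It is also necessary, since otherwise two columns coincide and (1) fails for every $\delta<1$. Complex waveforms are covered in Remark 2.

## IV. THE $\mathcal A$-RIP OF THE MEASUREMENT MATRIX

We drop the subscript $(ij)$ when the antenna pair is fixed, and write
$$
r_{nl}\triangleq\frac1L(\mathbf x^n)^T\mathbf x^l,\qquad
m_{nl}\triangleq\begin{cases}1,&\tau^n=\tau^l,\\0,&\tau^n\ne\tau^l.\end{cases}
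$$
The proof rests on the following identity.

*Lemma 1:* Assume (A1). If $\tau^n\le\tau^l$ and $-1<\lambda<1$, then the positive random variable
$$
Z_{nl}(\lambda)\triangleq(1-\lambda m_{nl})^L\exp\Big(L\lambda r_{nl}-\frac{L\lambda^2}{2}r_{nn}\Big) \tag{3}
$$
has mean one.

*Proof:* List the distinct samples occurring in $\mathbf x^n$ or $\mathbf x^l$ in order of time. They form a standard Gaussian vector $\mathbf g$, with density $\varphi$. Let $\mathbf B$ be the linear map that replaces the subvector $\mathbf x^l$ of $\mathbf g$ by $\mathbf x^l-\lambda\mathbf x^n$ and keeps the other coordinates.

Each entry of $\mathbf x^n$ is sampled no later than the corresponding entry of $\mathbf x^l$, and at the same time exactly when $m_{nl}=1$. Hence $\mathbf B$ is lower triangular, with $\det\mathbf B=(1-\lambda m_{nl})^L>0$. Also,
$$
\|\mathbf g\|_2^2-\|\mathbf B\mathbf g\|_2^2=\|\mathbf x^l\|_2^2-\|\mathbf x^l-\lambda\mathbf x^n\|_2^2=2L\lambda r_{nl}-L\lambda^2r_{nn}.
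$$
Thus $Z_{nl}(\lambda)=\det\mathbf B\cdot\varphi(\mathbf B\mathbf g)/\varphi(\mathbf g)$, and its mean is $\int\det\mathbf B\cdot\varphi(\mathbf B\mathbf g)\,d\mathbf g=1$. ∎

### A. The Gram Matrix of the Waveform Windows

*Lemma 2:* Assume (A1). Let $t>0$ and $L\ge12(1+t)t^{-2}\log R$. With probability at least $1-2/R$,
$$
|r_{nl}-m_{nl}|\le t\quad\text{for all } n,l \text{ and all antenna pairs}. \tag{4}
$$

*Proof:* Put $a\triangleq t/(2+2t)$, so that the hypothesis reads $3\log R\le Lat/2$. For each antenna pair, number the grid points by nondecreasing delay. By symmetry, it suffices to consider $n\le l$.

Over all antenna pairs, there are $MN(N+1)\le2R^2$ variables $Z_{nl}(\pm a)$. By Lemma 1 and Markov's inequality, all of them are at most $R^3$ with probability at least $1-2/R$. On this event, taking logarithms gives, for $\lambda=\pm a$,
$$
\lambda r_{nl}\le\frac{at}2-\log(1-\lambda m_{nl})+\frac{a^2}2r_{nn}.
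$$
The power series of the logarithm and $a/(1-a)\le t/2$ give
$$
-\log(1-\lambda m_{nl})\le\lambda m_{nl}+\frac{a^2}{2(1-a)}\le\lambda m_{nl}+\frac{at}4 .
$$
Using both signs of $\lambda$ and dividing by $a$, we obtain
$$
|r_{nl}-m_{nl}|\le\frac t4\Big(3+\frac{r_{nn}}{1+t}\Big). \tag{5}
$$
For $l=n$, this implies $(1+\frac{3t}4)\frac{r_{nn}}{1+t}\le1+\frac{3t}4$, that is, $r_{nn}\le1+t$. Substituting this back into (5) proves (4). ∎

### B. $\mathcal A$-RIP of the Normalized Measurement Matrix

*Theorem 1:* Assume (A1) and (A2). For any $\delta\in(0,1)$, the matrix $\bar{\boldsymbol\Psi}$ satisfies the $\mathcal A$-RIP$(K,\delta)$ with probability at least $1-2/R$, provided that
$$
L\ge12\,\frac K\delta\Big(\frac K\delta+1\Big)\log R, \tag{6a}
$$
$$
P\ge\Big(\frac K\delta+1\Big)\beta(P). \tag{6b}
$$

*Proof:* See Appendix A. ∎

*Remark 1:* The delays need not be multiples of $T_s$, and different waveforms need not be independent. The proof also uses (6b) only for grid points with equal delay. The maximum defining $\beta(P)$ may therefore be restricted to such points.

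*Remark 2:* Theorem 1 also holds for white circular complex Gaussian waveforms of variance $\sigma_0^2$, with probability exceeding $1-4/R$. Put $r_{nl}=(\mathbf x^n)^H\mathbf x^l/L$. The density is now proportional to $e^{-\|\mathbf g\|_2^2}$ and the Jacobian is $|\det\mathbf B|^2$. For complex $\lambda$ with $|\lambda|<1$, the variable of mean one is thus
$$
|1-\lambda m_{nl}|^{2L}\exp\big(2L\,\Re\{\bar\lambda r_{nl}\}-L|\lambda|^2r_{nn}\big).
$$
Set $t'=t/\sqrt2$ and $a=t'/(2+2t')$, and use $\lambda\in\{\pm a,\pm\mathrm ja\}$. This gives at most $4R^2$ variables, each exceeding $R^3$ with probability strictly less than $R^{-3}$. The hypothesis of Lemma 2 implies $3\log R\le(2L)at'/2$. The same computation then gives (5), with $t'$ in place of $t$, for the real and imaginary parts of $r_{nl}-m_{nl}$ separately. Both parts are at most $t'$ in absolute value, so (4) holds. Appendix A is unchanged.

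## V. THE DEPENDENCE ON THE ISOMETRY CONSTANT

As printed, [1, Theorem 1] asserts the RIP with probability exceeding $1-4/R$ under (6b) and
$$
L\ge48\,\delta^{-1}K^2\log R+1. \tag{7}
$$
Its proof bounds the failure probability of an off-diagonal Gram entry by $4\exp(-(L-1)\delta^2/(16K^2))$; see [1, (44)]. For the union bound, this is made at most $4R^{-3}$ by the condition
$$
L\ge48\,\delta^{-2}K^2\log R+1. \tag{8}
$$
The exponent in (7) thus appears to be a misprint for that in (8).

*Corollary 1:* Assume (A1), (A2) and (6b), with $\delta\in(0,1)$. Each of the following holds with probability at least $1-2/R$, and hence exceeding $1-4/R$.

(i) Under (8), $\bar{\boldsymbol\Psi}$ satisfies the $\mathcal A$-RIP$(K,\delta)$.

(ii) Under (7), if $\delta^{-1}+K^{-1}\le4$, and in particular if $\delta\ge1/3$, $\bar{\boldsymbol\Psi}$ satisfies the $\mathcal A$-RIP$(K,\delta)$.

(iii) Under (7), $\bar{\boldsymbol\Psi}$ satisfies the $\mathcal A$-RIP$(K,\max\{\delta,1/3\})$.

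*Proof:* The right side of (6a) equals $12(\delta^{-1}+K^{-1})\delta^{-1}K^2\log R$. This proves (ii). It also proves (i), since $K^{-1}\le\delta^{-1}$. For (iii), conditions (6b) and (7) remain true when $\delta$ is increased, so (ii) applies at $\max\{\delta,1/3\}$. ∎

Some restriction on $\delta$ in (ii) is unavoidable.

*Proposition 1:* Assume (A1), and let $L$ be the smallest integer satisfying (7).

(i) Fix $K$, $N$ and $M$ with $R>4$. As $\delta\to0$, the probability of the $\mathcal A$-RIP$(K,\delta)$ tends to zero, however $P$ is chosen.

(ii) Let $K=1$, $\delta=1/4$ and $M_r=1$. Fix $N$, and let the $M$ waveforms be independent. For large $M$, the $\mathcal A$-RIP$(1,1/4)$ fails with probability greater than $4/R$, however $P$ is chosen.

*Proof:* Applying (1) to coordinate vectors shows that the RIP forces $|r_{11}-1|\le\delta$ for every antenna pair. Here $Lr_{11}$ is chi-square with $L$ degrees of freedom.

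(i) As $\delta\to0$, we have $L\to\infty$ and $\delta\sqrt L\to0$. By the central limit theorem, $\sqrt{L/2}\,(r_{11}-1)$ converges in law to $\mathcal N(0,1)$. Hence $\Pr(|r_{11}-1|\le\delta)\to0$.

(ii) Cramér's theorem [12] gives, for fixed $u>0$ and $L\to\infty$,
$$
L^{-1}\log\Pr(r_{11}>1+u)\to-\tfrac12\big(u-\log(1+u)\big).
$$
Here $u=1/4$, $L\sim96\log M$ and $48(\frac14-\log\frac54)<1.3$. For large $M$, each of the $M$ independent blocks therefore fails with probability at least $M^{-1.3}$. Some block fails with probability at least $1-(1-M^{-1.3})^M\sim M^{-0.3}$, which eventually exceeds $4/(N\sqrt M)$. ∎

These examples are compatible with the remaining hypotheses. One can take distinct delays and zero Doppler frequencies, so that (A2) and (6b) hold. More generally, $\beta(P)$ is bounded whenever no Doppler difference is a nonzero multiple of $1/T$, and (6b) then holds for large $P$.

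*Remark 3:* The recovery guarantee in [1, Proposition 1] uses the RIP of order $2K$ with a constant $\delta<\sqrt2-1$. Since $1/3<\sqrt2-1$, Corollary 1(iii) shows that the conditions printed there still yield an admissible constant. The error bound should be evaluated at $\max\{\delta,1/3\}$.

## VI. CONCLUSIONS

For white Gaussian waveforms and distinguishable grid points, the RIP of the distributed MIMO radar matrix follows from one triangular change of variables and Markov's inequality. The proof keeps the pulse condition of [1] and at least halves the number of samples that the argument there requires. It also establishes the printed form of the theorem for $\delta\ge1/3$, a range that cannot be extended to $\delta\ge1/4$. As in [1], the sample bound is quadratic in $K$.

## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* Put $t=\delta/K$. Condition (6a) is the hypothesis of Lemma 2, so (4) holds with probability at least $1-2/R$. Assume this event and fix an antenna pair. By (2), the Gram matrix $\mathbf G=\bar{\boldsymbol\Psi}_{ij}^H\bar{\boldsymbol\Psi}_{ij}$ has entries $d_{nl}r_{nl}$, where
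$$
d_{nl}\triangleq\mathbf D(f^n)^H\mathbf D(f^l)/P,\qquad d_{nn}=1,\qquad|d_{nl}|\le1.
$$
By (4), the diagonal entries of $\mathbf G-\mathbf I$ have modulus at most $t$, and so do the entries with $\tau^n\ne\tau^l$. The remaining entries matter only if $K\ge2$. For them, (A2) and (6b) give $|d_{nl}|\le t/(1+t)$, while (4) gives $|r_{nl}|\le1+t$. They too have modulus at most $t$.

Consequently, every $\mathbf v\in\mathbb C^N$ with at most $K$ nonzero entries satisfies
$$
\big|\|\bar{\boldsymbol\Psi}_{ij}\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|=|\mathbf v^H(\mathbf G-\mathbf I)\mathbf v|\le t\|\mathbf v\|_1^2\le tK\|\mathbf v\|_2^2=\delta\|\mathbf v\|_2^2 .
$$
Summing over the blocks of $\mathbf s\in\mathcal A^K$ proves (1). ∎
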